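# Learning and Control in Large Queueing Systems with Unlabeled Clients and Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study task assignment on a service platform where clients and servers are both unlabeled and both come and go. The mean payoff of a match is an arbitrary unknown function $w$ of two hidden types, and the platform may be so large that each agent meets a vanishing fraction of the other side. We determine exactly when the payoff gap to an informed oracle can vanish as lifetimes grow, uniformly over large platforms. The condition is that a scale-sensitive tropical rank $d_w(\delta)$ is finite for every $\delta>0$. If it fails, no policy succeeds, even knowing $w$ and the server types. If it holds, one efficient algorithm succeeds knowing neither.

The algorithm subtracts a random toll from the upper confidence bound of each client–server pair. With $J$ servers, $N$ tasks per client, server lifetime $L$ and horizon $T$, its tuned gap per server is
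$$O\Big(\delta+\sqrt{d_w(\delta)/M}\,\log^2M+\sqrt{d_w(\delta)/J}+N/T\Big),\qquad M=\min\{N,L\}.$$
The learning term is minimax optimal up to the logarithmic factor. The learning guarantee also holds in closed loop with any controller whose objective depends only on service rates. In particular, it removes the number of servers from the learning term of Hsu, Xu, Lin and Bell.

## 1 Introduction

Online labor markets and crowd-sourcing systems must learn who works well with whom while they assign the work. Such platforms are valuable because they are large, and this makes learning hard. A client may bring a hundred tasks to a platform with a million workers. The workers are also unfamiliar when they join, and what is learned about them is lost when they leave.

Hsu, Xu, Lin and Bell [HXLB18] showed how to combine learning with queueing control when neither the clients' classes nor the class payoffs are known. They keep an upper confidence bound (UCB) for each client–server pair and feed it to a utility-guided controller. Their servers are permanent, and their learning loss $\sqrt{\log N/N}$ has a coefficient that grows polynomially with the number $J$ of servers. The guarantee is therefore informative only when each client can try every server many times. We ask when learning is possible if $J$ is arbitrarily larger than the lifetimes on both sides, and what it then costs.

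**Prior Work on One-Sided or Static Uncertainty:** Other studies that join learning with queueing take the types on one side as known [MX18, SGMV20, JKK21], or observe features on both sides [KV21]. Matching bandits improve the dependence on market size by observing types or features [JWW+21], or by assuming a low-rank payoff matrix on a fixed population [SYC+21, TCX26]. To our knowledge, no earlier work identifies which payoff functions are learnable. Nor do we know of a guarantee independent of market size when both sides are unlabeled and transient.

**Our Contributions:** One quantity governs the problem. Call a list of client–server pairs $\delta$-*exclusive* if, under suitable prices, each listed pair has surplus above $\delta$ and no cross pair has positive surplus. Let $d_w(\delta)$ be the largest length of such a list. At $\delta=0$ this is the tropical rank of the payoff matrix [DSS05]. We prove three things.

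1. **A characterization.** Learning on large platforms is possible if and only if $d_w(\delta)<\infty$ for all $\delta>0$ (Theorem 5). Whatever can be learned with known $w$ and permanent servers of known types can also be learned when all of this is unknown and the servers turn over.
2. **The optimal rate.** At tropical rank $d$, the minimax gap per server is $\sqrt{d/\min\{N,L\}}$, up to a squared logarithm (Theorems 2 and 4). This is the per-round regret of a single $d$-armed bandit.
3. **A closed-loop guarantee.** The learning bound holds even if the population and the controller react arbitrarily to the learner (Theorem 1). In the model of [HXLB18] with $I$ classes, it gives a learning term $\widetilde O(\sqrt{I/N})$ for any number of servers (Theorem 3).

Our algorithm does not cluster agents or estimate $w$. It subtracts from each UCB a random toll that stays fixed for a long frame. Most tolls are prohibitive and a few are tiny, which limits exploration at every level of accuracy. The main technical step (Lemma 6) shows that these tolls barely lower the optimal matching value of *any* sub-market. It combines linear programming duality with Turán's theorem. Because it covers all sub-markets at once, the queueing dynamics cannot invalidate it.

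Section 2 defines the model and Section 3 reviews related approaches. Section 4 gives the algorithm and results, Section 5 gives examples, and Section 6 contains the proofs.

## 2 System Model

Time is slotted, $t=1,\dots,T$, and the system starts empty. At the start of slot $t$, $A(t)$ clients arrive. The $A(t)$ are i.i.d. with mean $\lambda/N$ and variance at most $\lambda/N$, which covers Bernoulli and Poisson arrivals. Each client independently has a type $x\in\mathcal X$ drawn from $\rho$. It also has an independent geometric number of tasks on $\{1,2,\dots\}$ with mean $N$, and it leaves when these have been served. We write $n(t)$ for the number of clients present after the arrivals of slot $t$.

In every slot $J>\lambda$ servers are present. Each has a type $y\in\mathcal Y$ and serves at most one task per slot. Servers may be replaced between slots. Their types and replacement times are arbitrary but fixed in advance, with at most $JT/L$ replacements in total. Permanent servers correspond to $L=\infty$.

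A task of a type-$x$ client at a type-$y$ server yields an independent Bernoulli payoff with mean $w(x,y)$, where $w:\mathcal X\times\mathcal Y\to[0,1]$ is measurable. *The operator observes only who is present and the payoffs of served tasks.* The model of [HXLB18] is the case of $I$ client types and $L=\infty$, after splitting each server into units of capacity one.

**Benchmark:** Let $y_1,\dots,y_J$ be the server types in slot $t$. The oracle of [HXLB18], applied to these servers, earns
$$R^*(t)=\max_{\pi\ge0}\Big\{\lambda\,\mathbb E_{x\sim\rho}\sum_j\pi_j(x)w(x,y_j)\ :\ \sum_j\pi_j(x)=1,\ \ \lambda\,\mathbb E_{x\sim\rho}\pi_j(x)\le1\Big\}.\tag{1}$$
If a policy earns expected payoff $R_T$ per slot, its *gap per server* is
$$G_T=\frac1J\Big(\frac1T\sum_{t=1}^TR^*(t)-R_T\Big)\le 1.$$
With permanent servers, no policy exceeds (1). With turnover, an informed policy might do better by waiting for better servers. Appendix A.2 bounds this advantage for i.i.d. server types.

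**Definition.** Let $\delta\ge0$. Pairs $(x_1,y_1),\dots,(x_k,y_k)$ are *$\delta$-exclusive* if there are real numbers $u_a,v_a$ such that
$$w(x_a,y_a)>u_a+v_a+\delta\ \text{ for all }a,\qquad w(x_a,y_b)\le u_a+v_b\ \text{ for all }a\ne b.\tag{2}$$
The *$\delta$-tropical rank* $d_w(\delta)$ is the supremum of such $k$.

The rank is at least one, is nonincreasing in $\delta$, and treats the two sides symmetrically. By strict complementary slackness, $d_w(0)$ is the largest size of a square submatrix with a unique optimal assignment. This is the tropical rank of [DSS05] in the max-plus convention.

Subtracting two inequalities of (2) gives
$$u_b-u_a>w(x_b,y_a)-w(x_a,y_a)+\delta\qquad(a\ne b).\tag{3}$$
Hence the $u_a$ lie in an interval of length one. By symmetry, so do the $v_a$.

Throughout, $K$ denotes an absolute constant that may change from line to line.

## 3 Related Approaches and Their Limitations

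**Pairwise Optimism:** Treating all pairs as separate arms gives regret of order $\sqrt{J/H}$ per match over $H$ slots, up to logarithms [KWAS15]. This cannot be improved without structure. The learning rule of [HXLB18] is of this kind. When $J\gg N$, a client almost always has untried servers whose UCB is maximal.

**Clustering and Matrix Completion:** Pal et al. [PSSJ23] learn hidden clusters of users, without matching constraints. Sentenac et al. [SYC+21] treat matching bandits of rank one. Tang, Chen and Xu [TCX26] use nuclear-norm estimation to speed up exploration in low-rank matching markets, and point out that the work of Hsu et al. does not address market size. These methods estimate a model of a fixed population. As Section 5 shows, learnable payoffs need not have low rank or be close to a finite number of clusters in the supremum norm.

**Subsampling:** A single player facing too many arms can restrict attention to a random subset [BCZ+97], or to subsets of several sizes [ZN20]. Our tolls descend from this idea.

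An informal calculation explains why one subset size is not enough. If every client keeps $D$ random servers, a class that needs a fraction of the servers much smaller than $1/D$ is poorly served. Each retained pair also receives only $H/D$ samples. The resulting loss, $1/D+\sqrt{D/H}$, is at best of order $H^{-1/3}$. With tolls, a client examines about $Ds$ servers to accuracy $s$, for every $s$ at once.

The new difficulty is that the retained pairs must contain a good *matching* for whichever agents are present. Our starting point is that a random assignment problem has bounded expected cost at every size [Wal79, DFM86]. Induced matchings are a known obstacle to sparsifying matchings [GKK12], and exclusive pairs are a weighted analogue. The form of our characterization follows that of [ABCH97] for uniform convergence.

## 4 Dynamic Assignment with Random Tolls

### 4.1 Tolled UCB with a General Controller

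A *plan* is a nonnegative matrix $p=[p_{lj}]$ on the present clients $l$ and servers $j$, with all row and column sums at most one. The row sum $r_l$ is the service rate of client $l$.

A *controller* supplies in each slot a function $F_t(p)$ that depends on $p$ only through its row and column sums. We require $F_t$ to be upper semicontinuous, with values in $[-\infty,\infty)$, and finite for some plan. Queue-length weights, server prices and fairness utilities are all of this form.

> **Algorithm 1: Tolled UCB** (integer parameters $D,H\ge2$)
>
> Divide time into frames of $H$ slots. Erase all tolls and payoff statistics at the start of each frame. In each slot:
>
> **Step 1: Form tolled estimates.** When a pair $(l,j)$ first appears in the frame, draw an independent $Z_{lj}\sim\mathrm{Exp}(1)$ and set
> $$\xi_{lj}=(1+JZ_{lj})/D.$$
> If the pair has $h$ observed payoffs with average $\bar X$, let $U_{lj}=\min\{1,\bar X+\sqrt{\log H/h}\}$, with $U_{lj}=1$ if $h=0$. Set
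> $$\widehat W_{lj}=(U_{lj}-\xi_{lj})_+.$$
>
> **Step 2: Optimize.** Choose a plan $p(t)$ that maximizes $\langle\widehat W,p\rangle+F_t(p)$.
>
> **Step 3: Assign.** Draw a matching $Y(t)$ with mean $p(t)$ from a Birkhoff–von Neumann decomposition. Serve one task on each matched pair and record its payoff.

We analyze two controllers. Both order clients by arrival, breaking ties independently of types.

- **FIFO controller.** The $\min\{n(t),J\}$ oldest clients must have $r_l=1$ and all others $r_l=0$. On such plans $F_t=0$. For this controller we set $V=1$.
- **Utility controller**, with an integer $V\ge1$. The $\min\{n(t),2JV\}$ oldest clients are *active*, and all others must have $r_l=0$. On such plans,
$$F_t(p)=\sum_{l\text{ active}}\Big(\frac1V\log r_l-2r_l\Big).$$
This is the objective of [HXLB18] with their parameter $\gamma=2$ and a cap on the number of active clients.

**Role of the Tolls:** A pair stops being overestimated once its confidence width falls below its toll. Its total overestimate is then $O(\log H/\xi_{lj})$, however often it is used.

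**Complexity:** Step 2 is an assignment problem under FIFO and a concave maximization under the utility controller. On average, a client has at most $D$ present servers with toll below one. All other estimates are zero.

### 4.2 Main Results

Let $W_{lj}=w(x_l,y_j)$ denote the true mean payoffs. The *learning error* in slot $t$ is
$$e(t)=\max_p\{\langle W,p\rangle+F_t(p)\}-\langle W,p(t)\rangle-F_t(p(t))\ \ge 0.\tag{4}$$

**Theorem 1.** *Consider one frame. Fix finite sets $\mathcal C$ of clients and $\mathcal S$ of servers, with their types, before the tolls are drawn. Let $\Gamma=1+|\mathcal C||\mathcal S|/J^2$. In each slot, some of the clients and $J$ of the servers are present. These sets and $F_t$ may depend arbitrarily on the tolls and on the past. Then, for every $\delta\ge0$,*
$$\frac1{JH}\,\mathbb E\sum_te(t)\le2\delta+K\log D\left[\frac{d_w(\delta)\log(\Gamma D)}D+\frac{\Gamma D\log H}H\right].\tag{5}$$

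For the queueing results, assume
$$V(J-\lambda)\ge1,\qquad H\le\min\{NV,L\},\tag{6}$$
and define
$$\mathcal E(\delta)=\delta+\Big(\frac{d_w(\delta)}D+\frac{VD}H\Big)\log^2(VDH).$$
If $d\ge d_w(\delta)$, the choice $D=1+\lceil\sqrt{dH/V}\rceil$ gives
$$\min\{1,\mathcal E(\delta)\}\le K\Big(\delta+\sqrt{dV/H}\,\log^2H\Big).\tag{7}$$
This is trivial when $dV>H$. Otherwise it follows from $V\le H$ and $D\le3\sqrt{dH/V}\le 3H$.

**Theorem 2.** *Under (6), Algorithm 1 with the FIFO controller satisfies, for all $w$, $\rho$, $T$ and $\delta\ge0$,*
$$G_T\le K\left[\mathcal E(\delta)+\sqrt{\frac{d_w(\delta)}J}+\frac NT\right].$$

The three terms come from learning, from fluctuations of the client mix, and from starting empty. Taking $H=\lfloor\min\{N,L\}\rfloor$ in (7) gives the bound in the abstract.

The FIFO controller is myopic, and [HXLB18] shows that myopic control can fail on small platforms. With finitely many classes, their controller makes the fluctuation term small at every platform size.

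**Theorem 3.** *Suppose that $\rho$ is supported on $I$ types. Under (6), Algorithm 1 with the utility controller satisfies $\mathbb E\,n(t)\le4JV$ and, for all $T$ and $\delta\ge0$,*
$$G_T\le K\left[\frac1V\Big(\frac IJ+\frac1{J-\lambda}\Big)+\mathcal E(\delta)+\frac{NV}T\right].$$

With $I$ client types we have $d_w(0)\le I$ (Section 5). Taking $H=\lfloor\min\{NV,L\}\rfloor$ in (7), the learning term is at most
$$K\sqrt{I\Big(\frac1N+\frac VL\Big)}\,\log^2(NV).$$
The corresponding term in [HXLB18, Theorem 2], for $J$ permanent unit servers and in our normalization, is at least $3\lambda J\sqrt{\log N/N}$.

The next lower bounds hold even for policies that know $w,\rho,\lambda,N$ and may serve several tasks of a client in one slot.

**Theorem 4.** *Let arrivals be Poisson with $\lambda=J/2$.*

*(a) Let $d\ge2$ be an integer, let $J\ge4d$, and let $L$ be infinite or an integer dividing $T$. There are $w$ and $\rho$, with $d_w(0)\le d$, such that every policy has, on some server sequence,*
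$$G_T\ge\frac1{384}\min\Big\{1,\sqrt{\frac d{\min\{N,L\}}}\Big\}.$$

*(b) Suppose that $d_w(\delta)=\infty$ for some $\delta>0$. For every $N$, there are a distribution $\rho$ and arbitrarily large sets of permanent servers on which every policy has $G_T\ge\delta/8$ for all $T$. This holds even if the server types are known.*

Write $M=\min\{N,L\}$. For $2\le d\le M$, $J\ge4M$ and $T\ge N\sqrt M$, Theorems 2 and 4(a) determine the minimax gap at tropical rank $d$ within a factor $K\log^2M$. Theorems 2 and 4(b) give the characterization.

**Theorem 5.** *For every payoff function $w$, the following are equivalent.*

1. *$d_w(\delta)<\infty$ for every $\delta>0$.*
2. *(Learning with both sides unknown.) For every $\epsilon>0$ there is $n_0$ with the following property. Whenever $N,L,J,T/N\ge n_0$ and $\lambda\le J-1$, Algorithm 1 with the FIFO controller, $H=\lfloor\min\{N,L\}\rfloor$ and $D=\lceil\sqrt H\rceil$ has $G_T\le\epsilon$, for every $\rho$ and every server sequence.*
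3. *(Learning with only client types unknown.) For every $\epsilon>0$ there is $N$ with the following property. For every $\rho$ and every set of $J\ge N$ permanent servers, with Poisson arrivals and $\lambda=J/2$, some policy that knows $w$, $\rho$ and the server types has $G_T\le\epsilon$ for some $T$.*

The policy in statement 2 does not depend on $w$ at all.

## 5 Rates for Particular Payoff Models

In this section $J\ge4M$, $\lambda\le J-1$ and $T\ge N\sqrt M$. We use the FIFO controller with $H=\lfloor M\rfloor$ and the tuning (7). By (2), any two $\delta$-exclusive pairs satisfy
$$w(x_a,y_a)+w(x_b,y_b)-w(x_a,y_b)-w(x_b,y_a)>2\delta.\tag{8}$$

**Hidden Classes with Individual Effects:** Let $w(x,y)=f(x)+g(i(x),y)$, where $i(x)\in\{1,\dots,I\}$ and $f,g$ are arbitrary. The left side of (8) vanishes for two clients of the same class, so $d_w(0)\le I$. Thus $G_T=\widetilde O(\sqrt{I/M})$. Every agent may be distinct, and no separation between classes or lower bound on their frequencies is needed. The same holds if it is the servers that have classes.

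**Latent Features:** Let $\mathcal X=[0,1]^\nu$, and let each $w(\cdot,y)$ be 1-Lipschitz in the supremum norm. By (8), a cube of side $\delta$ contains at most one $x_a$. So $d_w(\delta)\le\lceil1/\delta\rceil^\nu$, and $G_T=\widetilde O(M^{-1/(\nu+2)})$ for fixed $\nu$.

This exponent is optimal. Take $k=\lfloor M^{1/(\nu+2)}\rfloor\ge2$ and $d=k^\nu$ points $x_i$ at mutual distance at least $1/k$. The instance of Theorem 4(a), constructed in Section 6.5, then has advantage $\Delta\le1/k$. It is realized by the Lipschitz function $w(x,i)=\frac12+(\Delta-\|x-x_i\|_\infty)_+$.

**Ordered Clients:** Suppose that $\mathcal X$ has an unknown total order in which each $w(\cdot,y)$ is nondecreasing. By (3), the $u_a$ are more than $\delta$ apart. Hence $d_w(\delta)\le1+1/\delta$ and $G_T=\widetilde O(M^{-1/3})$. This includes the threshold payoff $\mathbf 1\{x\ge y\}$ on $[0,1]^2$, which has infinite linear rank and whose rows are all at supremum distance one from each other.

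**Unique Partners:** The payoff $\mathbf 1\{x=y\}$ on an infinite set has $d_w(1/2)=\infty$ and is not learnable.

## 6 Proofs

### 6.1 Bounding the Cost of the Tolls

We work in the setting of Theorem 1 and regard the tolls of all pairs in $\mathcal C\times\mathcal S$ as drawn at the start. Put $\underline W=(W-\xi)_+$.

For $A\subseteq\mathcal C$ and $B\subseteq\mathcal S$ of equal size, let $\mathrm{OPT}_W(A,B)$ be the largest weight of a perfect matching between them. Define
$$\kappa=\max_{|A|=|B|\le J}\big[\mathrm{OPT}_W(A,B)-\mathrm{OPT}_{\underline W}(A,B)\big].$$

**Lemma 6.** *For every $\delta\ge0$,*
$$\mathbb E\,\kappa\le2J\delta+K\,\frac JD\,d_w(\delta)\log D\,\log(\Gamma D).$$

The idea is that a large loss forces many pairs to have positive surplus at the dual prices of the tolled problem. Small rank then forces quadratically many cross pairs to have positive surplus too. All of these must carry large tolls, which is unlikely.

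*Proof.* We may assume that $\delta<1/2$ and $d=d_w(\delta)<\infty$. Put $\theta=J/D$ and $s_0=\max\{\delta,1/D\}$, so that $\xi_{lj}=1/D+\theta Z_{lj}$.

A *configuration of size $k$* consists of $k$ clients, $k$ servers, and prices $u'_l,v'_j\in\{0,1/D,\dots,1\}$ for these agents. Its surpluses are
$$g_{lj}=W_{lj}-u'_l-v'_j-1/D.$$
Call it an *$s$-obstruction* if

- (i) its agents have a perfect matching on which $g_{lj}>2s$, and
- (ii) $g_{lj}\le\theta Z_{lj}$ for all of its $k^2$ pairs.

Let $k^*(s)$ be the largest size of an $s$-obstruction, or zero if there is none. Deleting a matched pair from an obstruction leaves an obstruction.

*Step 1: Duality.* Fix $A$ and $B$, and take optimal dual prices $u,v$ for $\underline W$ on $A\times B$. Then
$$u_l+v_j\ge\underline W_{lj},\qquad\sum_lu_l+\sum_jv_j=\mathrm{OPT}_{\underline W}(A,B).$$
By complementary slackness, $u_l=\max_j(\underline W_{lj}-v_j)$ and $v_j=\max_l(\underline W_{lj}-u_l)$. Shift $u$ and $v$ in opposite directions so that $\min_lu_l=0$. The first identity gives $u_l\in[0,1]$, and the second then gives $v_j\in[0,1]$.

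Round the prices up to multiples of $1/D$. The resulting configuration satisfies (ii), because
$$g_{lj}\le W_{lj}-\underline W_{lj}-1/D\le\theta Z_{lj}.$$
If $\sigma$ is a $W$-optimal matching of $A$ to $B$, then
$$\mathrm{OPT}_W(A,B)-\mathrm{OPT}_{\underline W}(A,B)=\sum_{l\in A}\big(W_{l\sigma(l)}-u_l-v_{\sigma(l)}\big)\le3\theta+\sum_{l\in A}(g_{l\sigma(l)})_+.$$
The pairs with $g_{l\sigma(l)}>2s$ form an $s$-obstruction, so there are at most $\min\{J,k^*(s)\}$ of them. Integrating over $s$ and using $g\le1$ yields
$$\kappa\le3\theta+2Js_0+2\int_{s_0}^{1/2}k^*(s)\,ds.\tag{9}$$

*Step 2: One configuration.* Fix $s\in[s_0,1/2]$ and a configuration of size $k$ that satisfies (i) through a matching $\sigma$. Condition (i) does not involve the tolls.

Form a graph on its clients by joining $l\ne l'$ when $g_{l\sigma(l')}>s$ or $g_{l'\sigma(l)}>s$. The matched pairs of any independent set are $s$-exclusive, with prices $u'_l+1/D+s$ and $v'_{\sigma(l)}$. Since $s\ge\delta$, independent sets have size at most $d$.

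By Turán's theorem, a graph with $k$ vertices and $m$ edges has an independent set of size at least $k^2/(2m+k)$. Counting the matched pairs as well, at least $m+k\ge k^2/(2d)$ pairs have $g_{lj}>s$. Condition (ii) requires $Z_{lj}>s/\theta$ on each of them. Its probability is therefore at most
$$\exp\big(-sk^2/(2d\theta)\big).$$

*Step 3: Union bound.* For $k\ge\theta$, the number of configurations of size $k$ is
$$\binom{|\mathcal C|}k\binom{|\mathcal S|}k(D+1)^{2k}\le e^{k\Lambda},\qquad\Lambda=\log\big(e^2\Gamma D^2(D+1)^2\big).$$
Let $z\ge2d\theta\Lambda/s$ and $k=\lceil z\rceil$. Then $k\ge\max\{1,\theta\}$, and
$$\mathbb P\{k^*(s)\ge z\}\le\exp\Big(k\Big[\Lambda-\frac{sk}{2d\theta}\Big]\Big)\le\exp\Big(\Lambda-\frac{sz}{2d\theta}\Big).$$
It follows that $\mathbb E\,k^*(s)\le2d\theta(\Lambda+1)/s$. Substituting in (9),
$$\mathbb E\,\kappa\le2J\delta+5\theta+4d\theta(\Lambda+1)\log D.\qquad\square$$

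### 6.2 Handling Payoff Uncertainty

*Proof of Theorem 1.* Let $p^*$ attain the maximum in (4), and write it as a convex combination of matchings. Replace each matching by a $\underline W$-optimal matching on the same agents. The resulting plan $q(t)$ has the same row and column sums as $p^*$. Therefore
$$F_t(q(t))=F_t(p^*),\qquad\langle\underline W,q(t)\rangle\ge\langle W,p^*\rangle-\kappa.$$
Step 2 of the algorithm weakly prefers $p(t)$ to $q(t)$, so
$$e(t)\le\kappa+\langle\underline W-\widehat W(t),q(t)\rangle+\langle\widehat W(t)-W,p(t)\rangle.\tag{10}$$
In expectation we may replace $p(t)$ in the last term by $Y(t)$. We then bound the two inner products pair by pair, summed over the frame.

Give each pair a list of $H$ independent payoffs, revealed in order. Call the pair *good* if, for every $h\le H$, the average of the first $h$ is within $\sqrt{\log H/h}$ of $W_{lj}$. By Hoeffding's inequality, as in the usual UCB analysis [ACF02], a pair is bad with probability at most $2/H$. This event is independent of the tolls. There are three cases.

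- If $\xi_{lj}\ge1$, then $\underline W_{lj}=\widehat W_{lj}=0$, and the contribution is nonpositive.
- If $\xi_{lj}<1$ and the pair is bad, it contributes at most $H$. Indeed, $\underline W\le W$, so in each slot at most one of its two terms is positive.
- If $\xi_{lj}<1$ and the pair is good, then $U_{lj}\ge W_{lj}$, so its first term is nonpositive. After $h\ge1$ observations, $\widehat W_{lj}-W_{lj}\le(2\sqrt{\log H/h}-\xi_{lj})_+$. The pair is served at most once with each value of $h$, so it contributes at most
$$1+\int_0^\infty\Big(2\sqrt{\log H/h}-\xi_{lj}\Big)_+dh=1+\frac{4\log H}{\xi_{lj}}.$$

A toll is at least $1/D$ and has density at most $D/J$. The expected contribution of a pair is thus at most
$$(3+4\log H)\,\mathbb E\frac{\mathbf 1\{\xi_{lj}<1\}}{\xi_{lj}}\le(3+4\log H)\frac DJ\log D.$$
There are at most $\Gamma J^2$ pairs. Summing (10) over the frame and applying Lemma 6 proves (5). $\square$

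To add up the frames we need a backlog bound, which is proved in Appendix A.1.

**Lemma 7.** *Under either controller, every client has $r_l\le1/V$, and*
$$\mathbb E\,(n(t)-2JV)_+\le b:=\frac J{J-\lambda}+\frac\lambda N.$$
*In particular, (6) implies $\mathbb E\,n(t)\le4JV$.*

Theorems 2 and 3 are trivial if $T<H$, because then $NV/T>1$. So assume that $T\ge H$. The number of frames is then between $T/H$ and $2T/H$.

For each frame, let $\mathcal C$ consist of the clients present in its first slot or arriving during it. Let $\mathcal S$ be the deterministic set of its servers. These sets and their types are independent of the frame's tolls and payoff noise, so Theorem 1 applies conditionally on them.

By (6) and Lemma 7, $\mathbb E|\mathcal C|\le4JV+\lambda H/N\le5JV$. The average of $|\mathcal S|$ over frames is at most $J+JH/L\le2J$. The average of $\mathbb E\,\Gamma$ is therefore at most $11V$. The right side of (5) is increasing and concave in $\Gamma$, so Jensen's inequality gives
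$$\frac1{JT}\sum_{t=1}^T\mathbb E\,e(t)\le K\mathcal E(\delta).\tag{11}$$

### 6.3 Handling Client Dynamics: Arbitrary Types

Fix server types $y_1,\dots,y_J$. For prices $v\in\mathbb R_+^J$, define
$$f_v(x)=\max\Big\{0,\ \max_j\,[w(x,y_j)-v_j]\Big\}\in[0,1].$$
Uniform convergence of such dual functions is a standard route to empirical optimal transport bounds; see [HSM22]. Appendix A.2 shows that the tropical rank controls it.

**Lemma 8.** *If $x_1,\dots,x_m$ are i.i.d. from $\rho$, then for every $\delta\ge0$,*
$$\mathbb E\sup_v\Big[m\,\mathbb E_\rho f_v-\sum_{l=1}^mf_v(x_l)\Big]\le K\Big(m\delta+\sqrt{m\,d_w(\delta)}\Big).$$

*Proof of Theorem 2.* Under FIFO, the set of clients served in slot $t$ is determined by arrival times and task counts alone. Given its size $m(t)=\min\{n(t),J\}$, their types are i.i.d. from $\rho$.

Let $O(t)$ be the largest true payoff of a plan that serves these clients. Any matching on them extends to one that covers all of them, and payoffs are nonnegative. By duality,
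$$O(t)=\min_{v\ge0}\Big[\sum_jv_j+\sum_{l=1}^{m(t)}f_v(x_l)\Big].$$
Weak duality for (1) gives $R^*(t)\le\sum_jv_j+\lambda\mathbb E_\rho f_v$ for every $v\ge0$. Lemma 8 now yields
$$R^*(t)-\mathbb E\,O(t)\le\mathbb E(\lambda-m(t))_++K\Big(J\delta+\sqrt{Jd_w(\delta)}\Big).\tag{12}$$

Let $n_\infty(t)\le n(t)$ count the clients that would be present if every client were served once in every slot. It is a sum of independently thinned arrival counts. Its mean is $\lambda(1-(1-1/N)^t)$ and its variance is at most $\lambda$. Since $\lambda<J$,
$$\mathbb E(\lambda-m(t))_+\le\mathbb E(\lambda-n_\infty(t))_+\le\lambda(1-1/N)^t+\sqrt\lambda.$$
The time average of this bound is at most $\lambda N/T+\sqrt\lambda$. The algorithm's expected payoff in slot $t$ is $\mathbb E[O(t)-e(t)]$. Combining this with (11) and (12) proves the theorem. $\square$

### 6.4 Handling Client Dynamics: The Utility Controller

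This argument follows the drift analysis of [HXLB18], with (11) in place of their learning bound.

*Proof of Theorem 3.* Put $\lambda_i=\lambda\rho_i>0$ and fix a slot. Let $n_i$ and $m_i$ count the present and the active clients of type $i$. Let $s_i$ be their total service rate, and put $s=\sum_is_i$ and $R=\langle W,p(t)\rangle$.

Let $\pi$ solve (1), and define
$$\phi_i=\max\Big\{1,\frac{m_i}{V\lambda_i}\Big\},\qquad z_i=\frac{m_i}{V\phi_i\lambda_i}\le1,\qquad c_i=\lambda_i\sum_j\pi_j(i)\,[w(i,y_j)-2]\le-\lambda_i.$$
Give each active type-$i$ client the row $\widetilde p_{lj}=\pi_j(i)/(V\phi_i)$. This is a plan, because $z_i\le1$. Apply (4) to this plan and use $\log a\le a-1$:
$$\sum_iz_ic_i-(R-2s)\le e(t)+\frac1V\sum_{l\text{ active}}\log\big(V\phi_{i(l)}r_l\big)\le e(t)+\sum_i\phi_i(s_i-z_i\lambda_i).$$

If $z_i<1$, then $\phi_i=1$, so $c_i+\phi_i\lambda_i\le0$. Thus $z_i(c_i+\phi_i\lambda_i)\ge c_i+\phi_i\lambda_i$ for every $i$. Since $\sum_ic_i=R^*(t)-2\lambda$, we obtain
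$$R^*(t)-R\le e(t)+2(\lambda-s)+\sum_i\phi_i(s_i-\lambda_i).$$
If $\phi_i>m_i/(V\lambda_i)$, then $s_i\le m_i/V<\lambda_i$ by Lemma 7. So replacing $\phi_i$ by $m_i/(V\lambda_i)$ can only increase the last sum. Using $m_i\le n_i$,
$$R^*(t)-R\le e(t)+2(\lambda-s)+\frac1V\sum_i\Big(\frac{n_is_i}{\lambda_i}-m_i\Big).\tag{13}$$

Now track $\psi_i=n_i(n_i-1)/2$. The number $A_i$ of type-$i$ arrivals satisfies $\mathbb E[A_i(A_i-1)]\le(\lambda_i/N)^2$. The arrivals of slot $t$ therefore raise $\psi_i$ by at most $(\lambda_i/N)\,\mathbb E\,n_i(t)$ in expectation.

If $S\le n_i$ clients of type $i$ are served, then $Q\sim\mathrm{Bin}(S,1/N)$ of them leave. This lowers $\psi_i$ by $(n_i-1)Q-Q(Q-1)/2$, whose expectation is at least
$$\frac1N\Big(1-\frac1{2N}\Big)\mathbb E[(n_i-1)s_i].$$
The function $\psi_i$ starts at zero and stays nonnegative. Also, $\sum_t\mathbb E\,s_i\le\lambda_iT$. Hence
$$\frac1{\lambda_i}\sum_t\mathbb E[n_is_i]\le T+\Big(1+\frac1N\Big)\sum_t\mathbb E\,n_i.$$

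We have $\sum_i(n_i-m_i)=(n-2JV)_+$. By Lemma 7, the last term of (13) thus has expected time average at most $(I+b)/V+4J/N$. Moreover, $\sum_t\mathbb E(\lambda-s)$ equals $N$ times the expected number of clients remaining after slot $T$, which is at most $4JV$.

Averaging (13) and using (11) gives
$$G_T\le K\mathcal E(\delta)+\frac{I+b}{JV}+\frac4N+\frac{8NV}T.$$
The theorem follows, since $1/N\le V/H\le\mathcal E(\delta)$. $\square$

### 6.5 Lower Bounds and the Characterization

*Proof of Theorem 4(a).* Let $\mathcal X=\mathcal Y=\{1,\dots,d\}$, let $\rho$ be uniform, and set
$$w(x,y)=\tfrac12+\Delta\mathbf 1\{x=y\},\qquad\Delta=\tfrac1{24}\min\{1,\sqrt{d/M}\}.$$
Then $d_w(0)\le d$. Give the servers i.i.d. uniform types, and replace all of them every $L$ slots. It suffices to bound the gap averaged over these types. Call a task *correct* if its client and server have the same type.

We use the standard change of measure for bandits [ACFS02]. Fix one agent that can take part in at most $\tau$ tasks. Condition on all randomness except its type and its payoffs. Let $h_i$ count its tasks with partners of type $i$, and put $h=\sum_ih_i\le\tau$.

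Let $\mathbb P_i$ be the law of its observations when its type is $i$. Let $\mathbb P_0$ be the law when all its payoffs have mean $1/2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0h_i\le4\Delta^2\,\mathbb E_0h_i.$$
Each $h_i-h/d$ lies in an interval of length $\tau$, and these variables sum to zero. Pinsker's and Jensen's inequalities give
$$\frac1d\sum_i\mathbb E_i\Big[h_i-\frac hd\Big]\le\tau\Delta\sqrt{2\tau/d}.\tag{14}$$

Sum (14) over the clients, taking $\tau$ to be the task count, for which $\mathbb E\tau^{3/2}\le\sqrt2N^{3/2}$. The total is at most $2\lambda T\Delta\sqrt{N/d}$. If $L<\infty$, we may instead sum over the $JT/L$ servers with $\tau=L$. That total is at most $2\sqrt2\,\lambda T\Delta\sqrt{L/d}$.

At most $\lambda T$ tasks are served in expectation. The expected number of correct tasks is therefore at most
$$\lambda T\big(1/d+3\Delta\sqrt{M/d}\big)\le\tfrac58\lambda T.$$
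Thus the averaged payoff per slot is at most $\lambda/2+\frac58\lambda\Delta$.

The number $J_i$ of type-$i$ servers is binomial with mean $m=J/d\ge4$. Since $(m/2-J_i)_+\le(m-J_i)^2/(2m)$, we have
$$\mathbb E\min\{\lambda/d,J_i\}\ge\frac m2-\frac12\ge\frac{3\lambda}{4d}.$$
Hence $\mathbb E R^*(t)\ge\lambda/2+\frac34\lambda\Delta$. The averaged gap per server is at least $\Delta/16$. $\square$

*Proof of Theorem 4(b).* Fix $k\ge2$. There are arbitrarily long $\delta$-exclusive lists, and by (3) their prices lie in intervals of length one. By the pigeonhole principle, some $k$ pairs have all their $u_a$ within $\delta/4$ of each other, and likewise all their $v_a$. With $c=\max_au_a+\max_av_a$, these pairs satisfy
$$w(x_a,y_a)>c+\delta/2,\qquad0\le w(x_a,y_b)\le c\quad(a\ne b).$$
Let $\rho$ be uniform on $x_1,\dots,x_k$. Let $J$ be any multiple of $k$, with $J/k$ servers of each type $y_a$. Then $R^*(t)\ge\lambda(c+\delta/2)$.

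Consider a client with $\tau$ tasks, and condition on all randomness except its type and its payoffs. The server for each of its tasks is a function of its earlier binary payoffs. So it can reach only a set of at most $2^\tau$ servers, and this set does not depend on its type. It reaches a server with its own index with probability at most $2^\tau/k$. Consequently,
$$R_T\le\lambda c+\frac\lambda N\,\mathbb E\big[\tau\min\{1,2^\tau/k\}\big].$$
By dominated convergence, the last term is at most $\lambda\delta/4$ for some $k$ that depends only on $N$ and $\delta$. For this $k$ we have $G_T\ge\delta/8$. $\square$

*Proof of Theorem 5.* Assume statement 1. In Theorem 2, choose $\delta>0$ so that its contribution is at most $\epsilon/2$. Since $d_w(\delta)<\infty$, the remaining terms tend to zero uniformly as $n_0\to\infty$. This gives statement 2.

Statement 3 follows from statement 2 by taking $L=\infty$ and $T$ large. If statement 1 fails at some $\delta>0$, Theorem 4(b) contradicts statement 3 for $\epsilon<\delta/8$. $\square$

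## 7 Conclusion

On a large platform, the only obstacle to learning a good assignment is the existence of arbitrarily many exclusive pairs at a fixed margin. When this obstacle is absent, pairwise UCB with random tolls learns without labels on either side and tolerates turnover on both. Its rate is minimax optimal in the tropical rank and the lifetimes, up to a squared logarithm.

Several questions remain. We do not know whether the logarithmic factor is necessary. Our optimal tuning uses a bound on the rank; without one, the bound loses a factor $\sqrt{d_w(\delta)}$. The rates are minimax, so special families may allow faster learning by pooling data across pairs. Finally, on small platforms with transient servers, a larger $V$ reduces the control loss in Theorem 3 but raises the learning term through $V/L$. We do not know whether this tradeoff is intrinsic.

## A Appendix

### A.1 Proof of Lemma 7

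We first show that $r_l\le1/V$, and that all servers work whenever $n(t)\ge2JV$. Both claims are immediate under FIFO.

Under the utility controller, scale the row of an active client by a factor $\alpha$. The derivative of the objective at $\alpha=1$ is
$$\frac1V+\sum_jp_{lj}(\widehat W_{lj}-2)\le\frac1V-r_l.$$
Decreasing $\alpha$ is feasible, so optimality requires $r_l\le1/V$.

Next, suppose that $2JV$ clients are active and some column $j$ sums to less than one. Then some active client has $r_l<1/(2V)$. Increasing $p_{lj}$ is feasible and has derivative $1/(Vr_l)-2+\widehat W_{lj}>0$, a contradiction. So all column sums equal one, and the sampled matching uses every server.

By memorylessness, we may generate departures by giving each server in each slot an independent coin of bias $1/N$. The coin decides whether the task served there, if any, is its client's last. Let $B(t)\sim\mathrm{Bin}(J,1/N)$ count the successes, and put $z(t)=(n(t)-2JV)_+$. Then
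$$z(t+1)\le(z(t)-B(t))_++A(t+1).$$
Define $y(1)=0$ and $y(t+1)=(y(t)+A(t)-B(t))_+$. By induction, $z(t)\le y(t)+A(t)$.

Kingman's bound [Kin62] states that a random walk with i.i.d. increments of mean $-\mu<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\mu)$. The variable $y(t)$ is stochastically dominated by this supremum for the increments $A-B$. Therefore
$$\mathbb E\,y(t)\le\frac{(\lambda+J)/N}{2(J-\lambda)/N}\le\frac J{J-\lambda},$$
which gives $\mathbb E\,z(t)\le b$. Under (6), $b\le JV+J\le2JV$. $\square$

### A.2 Proof of Lemma 8

A class $\mathcal F$ *$\epsilon$-shatters* points $x_1,\dots,x_k$ if there are levels $u_a$ with the following property. For every subset $S$ of the indices, some $f\in\mathcal F$ has $f(x_a)\ge u_a+\epsilon$ on $S$ and $f(x_a)\le u_a$ off $S$. Let $\mathrm{vc}(\mathcal F,\epsilon)$ be the largest such $k$.

We claim that $\mathcal F=\{f_v\}$ satisfies $\mathrm{vc}(\mathcal F,\epsilon)\le d_w(\delta)$ for $\epsilon>\delta$. Take a shattered set. The choice $S=\emptyset$ shows that every $u_a\ge0$. For $S=\{a\}$, the corresponding $f_v$ is positive at $x_a$, so its maximum there is attained by some server $j$. Put $y'_a=y_j$ and $v'_a=v_j$. Then
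$$w(x_a,y'_a)\ge u_a+v'_a+\epsilon,\qquad w(x_b,y'_a)\le u_b+v'_a\quad(b\ne a).$$
The pairs $(x_a,y'_a)$ are $\delta$-exclusive, which proves the claim.

Let $\mathcal N(\epsilon)$ be the supremum, over finitely supported probability measures $P$, of the $\epsilon$-covering number of $\mathcal F$ in $L_2(P)$. For a class bounded by one, [MV03, Theorem 1] gives absolute constants $K,c>0$ such that
$$\log\mathcal N(\epsilon)\le K\,\mathrm{vc}(\mathcal F,c\epsilon)\log(2/\epsilon),\qquad0<\epsilon<1.$$
By symmetrization and Dudley's entropy bound, the left side of Lemma 8 is at most
$$K\Big(m\eta+\sqrt m\int_\eta^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Big)$$
for every $\eta\in[0,1]$. Taking $\eta=\min\{1,\delta/c\}$ proves the lemma. $\square$

**Remark (waiting for better servers).** Suppose that $\rho$ has finite support and that server types are i.i.d. For prices $u\ge0$ on this support, put $g_u(y)=\max\{0,\max_x[w(x,y)-u(x)]\}$. Averaged over server types, every policy, informed or not, earns at most
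$$\inf_u\big[\lambda\,\mathbb E_\rho u+J\,\mathbb E\,g_u(y)\big]$$
per slot. By duality, $R^*(t)=\min_u[\lambda\mathbb E_\rho u+\sum_jg_u(y_j)]$. Lemma 8, with the two sides exchanged, shows that the displayed bound exceeds $\mathbb E R^*(t)$ by at most $K(J\delta+\sqrt{Jd_w(\delta)})$. In this case Theorem 2 therefore holds against every policy, including those that postpone tasks.
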